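\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LR}{\ensuremath{4\mathit{LQS}^{R}}}
\newcommand{\LC}{\ensuremath{4\mathit{LQS}^{C}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Fr}{\mathfrak{F}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\sm}{\mathsf{small}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NEE}{\textsf{N2EXPTIME}}

\title{A 4-level quantified syllogistic with counting:\\
decidability without the finite model property}
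\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We define a stratified syllogistic, \LC, which extends the decidable
four-sorted fragment \LR{} of Cantone and Nicolosi Asmundo. It has
universal quantifiers over the first three sorts, two restricted forms of
existential quantification, and relation symbols on individuals and sets of
individuals. It can also state that an intersection of such sets, free or
quantified, is finite, has at least a given size, or has a given size modulo
a constant. The finite model property is thereby lost. We prove that
satisfiability and finite satisfiability are \NEE-complete, even with linear
constraints on the cardinalities of the free variables of sort 1. We also
compute, for any sentence, all the cardinalities that the Venn regions of
these variables can take. Finally, we show that satisfiability becomes
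undecidable if one may state that a collection of sets is infinite, or if a
fifth sort is added.
\end{abstract}

\section{Introduction}

Stratified syllogistics are fragments of set theory with separate variables
for individuals (sort 0), sets of individuals (sort 1), collections of such
sets (sort 2), and so on. Decision procedures were first found for
quantifier-free languages with two sorts \cite{FO78} and three sorts
\cite{CC93}. Cantone and Nicolosi Asmundo then added restricted quantifiers,
over three sorts in \cite{CN3,CN16} and over four sorts in \cite{CN4}. The
main theorem of \cite{CN4} says that every satisfiable formula of the
language \LR{} has a model with an exponentially large domain, so that \LR{}
is decidable. The complexity of the whole fragment is left open there. A
direct search through the small models has to guess objects of triply
exponential size.

These results for quantified languages are obtained by shrinking a given
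model, and so are those of Dawar, Forster and McKenzie on
$\exists^*\forall^*$-sentences of type theory \cite[Section 3]{DFM}.
Shrinking does not tell whether a formula has an infinite model, nor which
sizes its sets can have. Such questions have been answered for simpler
languages. Sets with cardinality constraints, but without collections or
relations, are treated in \cite{FV59,CCS90,KR04}. For first-order
$\exists^*\forall^*$-sentences, Ramsey \cite{Ram30} determined the possible
sizes of models. Fontaine \cite{Fon09} and Wies, Piskac and Kuncak
\cite{WPK09} used results of this kind to combine that class with other
theories; \cite{WPK09} covers Presburger constraints on shared finite sets.
In these works no predicate applies to a quantified set. In \LR{}, by
contrast, a variable of sort 2 is an arbitrary predicate on sets, and a
variable of sort 3 is an arbitrary predicate on collections.

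In this paper we answer those questions for a language, \LC, into which
\LR{} translates in polynomial time. Its main new feature is counting in the
scope of quantifiers: for variables $Y_1,\dots,Y_m$ of sort 1, free or bound,
one can state that $Y_1\cap\dots\cap Y_m$ is finite, or give a lower bound or
a congruence for its size. Existential quantifiers remain restricted, as
specified in Section~\ref{sec:syntax}. We prove three results.
\begin{itemize}
\item Satisfiability and finite satisfiability of \LC-sentences, together
with linear constraints on the cardinalities of their free variables of sort
1, are complete for nondeterministic doubly exponential time
(Theorem~\ref{thm:main}). The upper bound applies in particular to \LR. The
lower bound uses the relation symbols of \LC.
\item The possible cardinalities, finite or infinite, of the Venn regions of
those variables form a computable finite union of simple product sets
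(Theorem~\ref{thm:spec}). This extends Ramsey's theorem on spectra to four
sorts.
\item Satisfiability becomes undecidable if a single free variable of sort 2
can be declared infinite, or if free variables of sort 4 and enumerations of
sort 3 are allowed (Theorem~\ref{thm:undec}).
\end{itemize}

The proof replaces small models by finite descriptions of possibly infinite
ones. The descriptions come from the Ramsey theorem of Evans, Hubi\v{c}ka and
Ne\v{s}et\v{r}il for structures with partial functions \cite{EHN}. The idea
of deciding a problem by guessing a behaviour that depends only on types in
an ordered Ramsey class is taken from Bodirsky, Pinsker and Tsankov
\cite{BPT13}; see also \cite{BPR23}. Our work consists in reducing four sorts
to two, and in finding a Ramsey class which respects the sizes of
intersections of arbitrary sets.

\section{The language \LC}

\subsection{Syntax and semantics}\label{sec:syntax}

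\paragraph{Syntax.}
Variables have sort $0$, $1$, $2$ or $3$, shown as a superscript when needed.
Some variables of each sort, and all those of sort 3, are \emph{parameters};
they are never quantified. A \emph{term} is a variable or an
\emph{enumeration} $\{T_1,\dots,T_k\}$ of $k\ge1$ terms of the same sort
$i\in\{0,1\}$; the enumeration has sort $i+1$. The pair $\langle x,y\rangle$
stands for $\{\{x\},\{x,y\}\}$. The \emph{atoms} are:
\begin{itemize}
\item $T=T'$, for terms of the same sort $i\le 2$, and $T\in T'$, for terms
of sorts $i$ and $i+1$;
\item \emph{relation atoms} $P(T_1,\dots,T_k)$, $k\ge0$, where each argument
place of the relation symbol $P$ has sort 0 or 1;
\item \emph{counting atoms}
\[
|I|\ge j,\qquad |I|\equiv j \pmod e,\qquad \Fin(I),
\]
where $I$ is an intersection $Y_1\cap\dots\cap Y_m$ of $m\ge1$ variables of
sort 1, and $j\ge0$, $e\ge1$ are written in binary. Those of the first kind
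are \emph{threshold atoms}.
\end{itemize}
Literals are atoms, negated atoms, and the two truth values. \emph{Formulae}
are built from literals by $\wedge$, $\vee$, universal quantifiers of sorts
0, 1, 2, and two kinds of \emph{links}:
\begin{description}
\item[(E0)] $(\exists z_1,\dots,z_n\in Y_1^1\cap\dots\cap Y_m^1)\,\theta$,
where $\theta$ is a propositional combination of atoms $x=y$ and $x\in X^1$
between variables, and an atom containing some $z_a$ contains only variables
among $z_1,\dots,z_n$ and parameters;
\item[(E1)] $(\exists Z^1_1,\dots,Z^1_n\in Y_1^2\cap\dots\cap Y_m^2)\,\theta$,
where $\theta$ is any formula whose free variables are among
$Z_1^1,\dots,Z_n^1$ and the parameters.
\end{description}
In both cases $m\ge 1$, the $Y_j$ are variables, and $\theta$ is called the
\emph{body}. We use other connectives whenever pushing negations inward
yields a formula. A \emph{sentence} is a formula whose free variables are
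parameters.

A \emph{cardinality constraint} is a propositional combination of
inequalities
\[
a_0+a_1|X_1|+\dots+a_k|X_k|\ \le\ b_0+b_1|X_1|+\dots+b_k|X_k|,
\]
where the $X_i$ are parameters of sort 1 and the coefficients are natural
numbers in binary.

\paragraph{Semantics.}
We work in ZFC. An interpretation $\M=(D,M)$ has a nonempty domain $D$.
Variables of sort $i$ range over the full iterated powerset $\pow^i(D)$, and
relation symbols denote arbitrary relations of the right sorts. The atom
$\Fin(I)$ says that $I$ is finite. Congruences are false for infinite sets.
Cardinality constraints are evaluated in cardinal arithmetic. A model is
\emph{finite} if $D$ is.

\subsection{Embedding \LR}

We recall the definition from \cite{CN4}. A \emph{block} of level
$\ell\in\{1,2,3\}$ universally quantifies variables of sort $\ell-1$ over a
propositional combination of blocks of lower level and of equalities and
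memberships between variables and pairs. An \LR-formula is a propositional
combination of such atoms and blocks, written with $\neg,\wedge,\vee$, that
obeys two restrictions.
\begin{enumerate}[I.]
\item If a level 1 block $(\forall\bar z)\varphi_0$ occurs negatively in the
matrix of a level 2 block with variables $Z_1,\dots,Z_m$, then $\varphi_0$
has only atoms $x=y$ and $x\in X^1$, and $\neg\varphi_0$ implies
$z_a\in Z_b$ for all $a,b$.
\item In the matrix of a level 3 block, level 2 blocks occur only positively.
Level 1 blocks occurring there negatively, outside level 2 blocks, have the
form $(\forall\bar z)\neg\bigwedge_{a,b}\langle z_a,z_b\rangle=Y^2_{ab}$.
\end{enumerate}

\begin{proposition}\label{prop:embed}
Every \LR-formula $\varphi$ can be translated in polynomial time into an
\LC-sentence $\psi$, with only threshold atoms as counting atoms, such that
the models of $\varphi$ are the reducts of the models of $\psi$.
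\end{proposition}

\begin{proof}
Regard the free variables as parameters and push negations inward. Replace
existentially quantified variables that are not in the scope of a universal
quantifier by new parameters. By II, each remaining existential block has
level 1 and lies directly within a universal block of level 2 or 3.

In the first case, by I, it is equivalent to
$(\exists\bar z\in Z_1\cap\dots\cap Z_m)\theta$, where $\theta$ is
$\neg\varphi_0$ with all atoms $z_a\in Z_b$ made true. This is a link (E0).
In the second case it is
$(\exists\bar z)\bigwedge_{a,b}\langle z_a,z_b\rangle=Y_{ab}$, which is
equivalent to
\[
\bigwedge_a \sigma(Y_{aa})\ \wedge\
(\forall\bar z)\Big(\bigwedge_a\langle z_a,z_a\rangle=Y_{aa}\to
\bigwedge_{a,b}\langle z_a,z_b\rangle=Y_{ab}\Big).
\]
Here $\sigma(Y)$ says that $Y$ has the form $\{\{z\}\}$; it is
$(\exists Z\in Y)(|Z|=1)\wedge(\forall Z,Z')(Z\in Y\wedge Z'\in Y\to Z=Z')$.
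\end{proof}

\section{The satisfiability problem for \LC-sentences}

Fix a sentence $\psi$ and a cardinality constraint $\kappa$. Fix also
parameters $X_1,\dots,X_k$ of sort 1, including those of $\kappa$; we count
them among the parameters of every sentence considered. The words
\emph{polynomial}, \emph{exponential} and \emph{doubly exponential} mean
bounded by $p(s)$, $2^{p(s)}$ and $2^{2^{p(s)}}$, where $s$ is the length of
this input and $p$ is a polynomial. We proceed in three stages:
\begin{enumerate}[(i)]
\item we reduce $\psi$ to universal sentences over sorts 0 and 1;
\item we describe models of such sentences by finite tables;
\item we use the tables to compute cardinalities and to decide
satisfiability.
\end{enumerate}

A finite set $\Psi$ of sentences \emph{represents} $\psi$ if, for every
domain and all values of $X_1,\dots,X_k$, there is a model of $\psi$ with
this domain and these values exactly when there is such a model of some
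member of $\Psi$.

\subsection{Normalized sentences}

A sentence $(\forall\bar v)\Phi$ is \emph{normalized} if $\Phi$ is built by
$\wedge$ and $\vee$ from literals without enumerations and from links (E1)
whose bodies are conjunctions of relation atoms in the variables bound by the
link. We call $\bar v$ the \emph{prefix}. An \emph{assignment} gives values
to the variables of the prefix.

\begin{lemma}\label{lem:normal}
The sentence $\psi$ is represented by one normalized sentence, computable in
exponential time. The length of its prefix, the number of its parameters of
sorts 2 and 3, and the numbers $m,n$ in its links and counting atoms are
polynomial.
\end{lemma}

\begin{proof}
First we remove enumerations, innermost first. Let the literal $\ell$ contain
$E=\{t_1,\dots,t_r\}$, where the $t_a$ are variables. Replace $\ell$ by
\[
(\forall Y)\Big(\ell[Y/E]\ \vee\ \bigvee_{a=1}^r t_a\notin Y\ \vee\
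\bigvee_{j=1}^r\big(|Y|>j\wedge|E|\le j\big)\Big).
\]
The disjuncts after the first say that $Y\ne E$. Here $|Y|>j$ is a threshold
atom or, if $Y$ has sort 2, a link (E1). The condition $|E|\le j$ is the
universal formula saying that any $j+1$ objects, each equal to some $t_a$,
are not all distinct.

Next, again innermost first, replace the body $\theta(\bar Z)$ of each link
(E1) by $P(\bar Z)$ with $P$ new, and add the conjunct
$(\forall\bar Z)(\neg P(\bar Z)\vee\theta)$. This is the usual renaming of
positive subformulae. So far the length has grown polynomially.

Now consider the Venn regions of the sets $X$ and $\{x\}$, where $X$ and $x$
range over the parameters of sorts 1 and 0. Introduce a parameter $W_\nu$ for
each region, and define all of these by one conjunct with a single universal
variable. In a link $(\exists\bar z\in I)\theta$ of kind (E0), the atoms that
contain some $z_a$ are decided by the equalities among the $z_a$ and by their
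regions. Choose an equivalence relation on $\bar z$ and a region for each
class. Let $\theta'$ be $\theta$ with those atoms evaluated accordingly, and
let $j_\nu$ be the number of classes put in region $\nu$. The link is
equivalent to the disjunction, over all choices, of
$\theta'\wedge\bigwedge_\nu|I\cap W_\nu|\ge j_\nu$. No quantifier is copied
in this step.

Finally, rename the universal variables apart and move their quantifiers to
the front.
\end{proof}

\subsection{Reduction to two sorts}

The next lemma is a syntactic counterpart of the special treatment of free
variables in the relativized interpretations of \cite{CN4}.

\begin{lemma}\label{lem:param}
Let $(\forall\bar v)\Phi$ be normalized.
\begin{enumerate}[(a)]
\item It is represented by normalized sentences with no equalities and no
parameters of sort 2.
\item If it has no variables of sorts 2 and 3, it is represented by
normalized sentences over sorts 0 and 1 with no equalities of sort 1, and
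with no parameters of sort 1 in relation atoms.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i=2$ in (a) and $i=1$ in (b). In (a) we treat $Y\in X^3$ as a relation
atom with argument $Y$. We perform the following steps, moving new universal
quantifiers to the prefix.
\begin{description}
\item[Step 1.] Replace each positive literal $Y=Y'$ of sort $i$ by
$(\forall u)(u\in Y\leftrightarrow u\in Y')$.
\item[Step 2.] Choose an equivalence relation on the parameters of sort $i$,
and replace each parameter by a representative of its class. For equivalent
$X,X'$ add the conjunct $(\forall u)(u\in X\leftrightarrow u\in X')$. For
distinct representatives $X,X'$ add $c\in X\leftrightarrow c\notin X'$, with
a new parameter $c$ of sort $i-1$.
\item[Step 3.] Replace the matrix by the conjunction of all its instances
under substitutions that map the prefix variables of sort $i$ to prefix
variables of sort $i$ or to representatives.
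\item[Step 4.] Replace each literal $Y\ne Y'$ of sort $i$ by false if $Y$ and
$Y'$ are the same variable, and by true otherwise. If a relation atom has
representatives among its arguments, replace it by a new relation symbol
applied to the remaining arguments. The new symbol is determined by the old
one, the representatives, and their positions.
\item[Step 5] (only if $i=2$). Delete each parameter $A$ from the
intersection of each link, and add the conjuncts $Z_a\in A$ to the body. If
nothing is left of the intersection, drop the quantifier and replace its
variables by new parameters. Then replace every atom $Z\in A$ with $A$ a
parameter by $P_A(Z)$, with $P_A$ new.
\end{description}
Each choice in Step 2 gives one sentence.

Suppose that the input has a model. In Step 2 choose the relation of having
equal values, and let each $c$ separate the two values concerned. Interpret
the new relation symbols by specializing the old ones, and $P_A$ by $A$. Let
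the parameters of Step 5 be witnesses, if there are any. Steps 1--3 keep the
sentence true, and Steps 4 and 5 replace each literal or link by a formula
which is true whenever it was. So the output is true.

Conversely, let $\M$ be a model of an output. If $i=2$, let each $A$ denote
the extension of $P_A$. By Step 2, equivalent parameters have equal values
and distinct representatives have distinct values. Define $\M'$ by changing
the old relations on the tuples that contain values of representatives, as
prescribed by the new symbols of Step 4. Given an assignment, consider the
following substitution. It sends a prefix variable of sort $i$ to the
representative with the same value, if there is one, and otherwise to the
first prefix variable with the same value. In the corresponding instance,
distinct variables of sort $i$ have distinct values. Hence every literal of
the instance has in $\M'$ the truth value that its replacement has in $\M$,
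and every link holds in $\M'$ if its replacement holds in $\M$. So the
instance is true in $\M'$, and with it $\Phi$.
\end{proof}

We now show that only small collections matter.

\begin{lemma}\label{lem:small}
Let $(\forall\bar v)\Phi$ be normalized, with no equalities and no parameters
of sort 2. Let $b$ be the number of parameters of sort 3, let $q$ be the
number of variables of sort 1 free in $\Phi$, and put $r=q2^b$. Suppose that
$\M$ satisfies $\Phi$ under every assignment in which all values of sort 2
have at most $r$ members. Then a model of $(\forall\bar v)\Phi$ can be
obtained from $\M$ by changing only the parameters of sort 3.
\end{lemma}

\begin{proof}
The \emph{colour} of a collection $\Sm\subseteq\pow(D)$ is the set of
parameters $X^3$ with $\Sm\in MX^3$. We claim that for every
$\U\subseteq\pow(D)$ there is a colour $c(\U)$ with this property: every
$\Sm\subseteq\U$ with $|\Sm|\le q$ is contained in some $\Sm'\subseteq\U$ of
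colour $c(\U)$ with $|\Sm'|\le r$. Otherwise each of the $2^b$ colours $c$
has a counterexample $\Sm_c$. The union of the $\Sm_c$ has at most $r$
members and has some colour $c$, which contradicts the choice of $\Sm_c$.

Define $\M'$ by $M'X^3=\{\U: X^3\in c(\U)\}$. Take any assignment, and let
$\Omega$ be the set of values of the $q$ variables of sort 1. Replace each
value $\U$ of sort 2 by a collection $\U'$ of colour $c(\U)$ with
$\U\cap\Omega\subseteq\U'\subseteq\U$ and $|\U'|\le r$. Then $\M$ satisfies
$\Phi$ under the new assignment. Every literal has there the same truth value
as in $\M'$ under the old assignment. A link that is true there stays true
when each $\U'$ grows back to $\U$, because its body has no variable of sort
2. Thus $\M'$ satisfies $\Phi$ under the old assignment.
\end{proof}

\begin{definition}
A \emph{reduced sentence} has the form $\chi\wedge\Gamma$, with variables of
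sorts 0 and 1 only and with at least one parameter of sort 0. Here $\Gamma$
is a conjunction of counting literals that contain only parameters, and
$\chi$ is $(\forall\bar v)\Phi$, where $\Phi$ is a propositional combination
of
\begin{itemize}
\item atoms $x=y$ and $x\in Y$ between variables;
\item relation atoms whose arguments are variables, none a parameter of sort 1;
\item counting atoms that contain at least one variable of $\bar v$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:reduce}
The sentence $\psi$ is represented by a computable finite set of reduced
sentences, whose members can be generated nondeterministically in doubly
exponential time. In each of them, the intersections have polynomial length.
The number of variables, the arities, the thresholds and the number of
distinct intersections are exponential. All moduli occur in $\psi$. If $\psi$
has only threshold atoms as counting atoms, so do the reduced sentences.
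\end{proposition}

\begin{proof}
Apply Lemmas~\ref{lem:normal} and~\ref{lem:param}(a). The result has
exponential length, polynomially many prefix variables of sort 2, and
polynomially many parameters of sort 3. So the number $r$ of
Lemma~\ref{lem:small} is exponential.

Give each prefix variable $Y$ of sort 2 a list $Z_{Y,1},\dots,Z_{Y,r}$ of new
universal variables of sort 1. For every choice of numbers $0\le j_Y\le r$,
form a copy of the matrix in which $Y$ is read as the collection of the first
$j_Y$ variables of its list. In this copy, $Z\in Y$ becomes a disjunction of
equalities, and a link becomes a disjunction over tuples from the list of its
first variable $Y_1$. An atom $Y\in X^3$ becomes
$P_{X,j_Y}(Z_{Y,1},\dots,Z_{Y,j_Y})$, with a new symbol $P_{X,j_Y}$. Take the
conjunction of all copies as the new matrix. It has exponential length.

A model of the old sentence gives a model of the new one, in which
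$P_{X,j}(Z_1,\dots,Z_j)$ means $\{Z_1,\dots,Z_j\}\in X^3$. Conversely, take a
model of the new sentence. Fix a repetition-free list of the members of each
collection $\Sm$ with $|\Sm|\le r$, and put $\Sm$ into $X^3$ if its list
satisfies $P_{X,|\Sm|}$. Then Lemma~\ref{lem:small} yields a model of the old
sentence.

Now apply Lemma~\ref{lem:param}(b). The length becomes doubly exponential,
while the number of variables stays exponential. Finally, choose truth values
for the counting atoms that contain only parameters, substitute them in the
matrix, and record them in $\Gamma$. Add an unused parameter of sort 0 if
there is none. Intersections have polynomial length throughout, so there are
only exponentially many of them. The last two claims hold by inspection of
the steps.
\end{proof}

If $\M=(D,M)$ and $D^*\subseteq D$ contains the values of the parameters of
sort 0, the \emph{restriction} of $\M$ to $D^*$ intersects the parameters of
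sort 1 with $D^*$ and restricts the relations to $D^*$ and $\pow(D^*)$.

\begin{lemma}\label{lem:restrict}
Every restriction of a model of $\chi$ is a model of $\chi$.
\end{lemma}

\begin{proof}
Under an assignment over $D^*$, every atom of $\Phi$ has the same truth value
in both interpretations. For a counting atom, note that its intersection lies
within the value of a prefix variable, hence within $D^*$.
\end{proof}

\subsection{Diagrams and tables}

Fix a reduced sentence $\chi\wedge\Gamma$. Let $N$ bound the length of its
prefix and its arities, and let $m\ge1$ bound the length of its
intersections. Let $h\ge1$ bound its thresholds, and let $d$ be the least
common multiple of its moduli ($d=1$ if there are none). Then $N,h,d$ are
exponential and $m$ is polynomial.

A \emph{region} $\nu$ is a set of parameters of sort 1. In an interpretation
it denotes the set $R_\nu$ of those elements that belong to exactly these
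parameters. The \emph{label} of a cardinal is $\sm$ if the cardinal is less
than $h$, its residue in $\ZZ_d$ if it is finite and at least $h$, and
$\infty$ if it is infinite.

\begin{definition}
A \emph{frame} $\Fr=(K,\Lambda,J)$ consists of a finite set $K$ and two sets
of regions $J\subseteq\Lambda$. It also gives a value in $K$ to each
parameter of sort 0 and a region to each element of $K$. An interpretation
\emph{agrees} with $\Fr$ if its domain includes $K$ and it has these values
and regions.

A \emph{realization} of $\Fr$ is a disjoint union
$D=K\cup\bigcup_{\nu\in\Lambda}L_\nu$ in which $L_\nu$ is infinite exactly
for $\nu\in J$. The parameters are interpreted in agreement with $\Fr$ and so
that $L_\nu\subseteq R_\nu$.
\end{definition}

\begin{definition}
A \emph{diagram} over $\Fr$ has two kinds of vertices: \emph{points}, each
with a region in $\Lambda$, and \emph{tokens}, each with a subset of $K$
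called its \emph{trace}. It has an incidence relation between points and
tokens. Some nonempty sets $S$ of at most $m$ tokens are \emph{labelled}:
they carry a label $\lab_\nu(S)$ for each $\nu\in\Lambda$. Write $c_\nu(S)$
for the set of points of region $\nu$ incident with all tokens of $S$. For
labelled sets $S'\subseteq S$ we require:
\begin{description}
\item[(D1)] if $\lab_\nu(S)=\sm$, then $|c_\nu(S)|<h$;
\item[(D2)] if $\lab_\nu(S')=\sm$, then $\lab_\nu(S)=\sm$; and if
$\lab_\nu(S)=\infty$, then $\lab_\nu(S')=\infty$;
\item[(D3)] if $\lab_\nu(S)=\infty$, then $\nu\in J$.
\end{description}
A \emph{subdiagram} is induced by a set of vertices which includes $c_\nu(S)$
whenever it includes a labelled set $S$ with $\lab_\nu(S)=\sm$. An
\emph{ordered} diagram also has an arbitrary linear order on its vertices. A
\emph{copy} of one ordered diagram in another is a subdiagram isomorphic to
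it.
\end{definition}

Tokens stand for sets. A small intersection is displayed in full, whereas any
other label is only a requirement on a set that has yet to be built.

We use the following theorem. Its structures have relations and partial
functions whose values are sets of vertices of a size fixed for each
function. Substructures must be closed under the functions. An amalgam is
\emph{free} if the two sides overlap only in the common substructure, and no
tuple in a relation or in the domain of a function meets both sides outside
it.

\begin{theorem}[{\cite[Theorem 1.3]{EHN}}]\label{thm:EHN}
Let $\mathcal K$ be a class of finite structures closed under isomorphisms,
substructures, disjoint unions and free amalgams. For all linearly ordered
members $A,B$ of $\mathcal K$ there is a linearly ordered member $C$ such
that, for every 2-colouring of the copies of $A$ in $C$, some copy of $B$ has
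all its copies of $A$ in one colour.
\end{theorem}

\begin{lemma}\label{lem:amalg}
Theorem~\ref{thm:EHN} applies to the finite diagrams over $\Fr$.
\end{lemma}

\begin{proof}
Code regions, traces, incidence and vectors of labels by relations. For each
$\nu\in\Lambda$, each arity up to $m$ and each $1\le j<h$, take a partial
function with value $c_\nu(S)$. It is defined on the tuples that enumerate a
labelled $S$ with $\lab_\nu(S)=\sm$ and $|c_\nu(S)|=j$. Substructures are
then exactly the subdiagrams.

Consider the free amalgam of $B_1$ and $B_2$ over a possibly empty
subdiagram $A$. Each labelled set $S$ lies in one side, say $B_1$, and so do
its subsets. This gives (D2) and (D3). Let $\lab_\nu(S)=\sm$. If $S$ has a
token outside $A$, all points incident with that token lie in $B_1$. If
$S\subseteq A$, the set $c_\nu(S)$ computed in $B_2$ lies in $A$, because $A$
is a subdiagram of $B_2$. In both cases $c_\nu(S)$ is the same in the amalgam
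as in $B_1$. So (D1) holds and the functions have the required values.
\end{proof}

We consider tuples $\bar a$ whose entries are elements of $K$ or vertices of
an ordered diagram. Elements of $K$ and points have sort 0, and tokens have
sort 1. The vertices in $\bar a$ generate a least subdiagram. The \emph{type}
of $\bar a$ records the entries in $K$, and the isomorphism type of this
ordered subdiagram with the other entries marked. A tuple of length at most
$N$ generates at most
\begin{equation}\label{eq:size}
N+|\Lambda|\,h\,N^m
\end{equation}
vertices, so such tuples have finitely many types. A tuple, or its type, is
\emph{complete} if it has the sorts of the prefix $\bar v$ and every nonempty
set of at most $m$ of its tokens is labelled.

Let $\M$ agree with $\Fr$. A map $f$ on the vertices of a finite diagram,
extended by the identity on $K$, is \emph{faithful} if:
\begin{description}
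\item[(F1)] it sends the points of region $\nu$ injectively into
$R_\nu\setminus K$;
\item[(F2)] it sends each token $V$ to a subset of
$K\cup\bigcup_{\nu\in\Lambda}R_\nu$, where $f(V)\cap K$ is the trace of $V$,
and $f(p)\in f(V)$ holds exactly for the points $p$ incident with $V$;
\item[(F3)] for every labelled $S$ and $\nu\in\Lambda$, the set
$(R_\nu\setminus K)\cap\bigcap_{V\in S}f(V)$ equals $f[c_\nu(S)]$ if
$\lab_\nu(S)=\sm$, and otherwise its cardinality has label $\lab_\nu(S)$.
\end{description}

\begin{lemma}\label{lem:eval}
From a complete type one can compute a truth value for each atom of $\Phi$
other than the relation atoms, with the following property. If $\bar a$ has
this type and $f$ is faithful, these are the truth values of the atoms under
the assignment $f(\bar a)$.
\end{lemma}

\begin{proof}
For $x=y$ and $x\in Y$, use the frame, (F1) and (F2). For a counting atom on
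$I$, let $S$ be the set of tokens that correspond to the prefix variables in
$I$. It is nonempty and labelled. The value of $I$ is the disjoint union of a
subset of $K$, known from the traces and the frame, and of the sets in (F3)
for those $\nu\in\Lambda$ that contain all parameters of $I$. So the type
gives $|I|$ exactly, or shows that $|I|$ is finite and at least $h$ and gives
its residue modulo $d$, or shows that $I$ is infinite. Each of these decides
the atom.
\end{proof}

\begin{definition}
A \emph{table} over $\Fr$ gives a truth value to each pair $(P,\sigma)$,
where $P$ is a relation symbol of $\chi$ and $\sigma$ is the type of a tuple
with the sorts of $P$. Given a table, $\Phi$ has a truth value at each
complete type: the relation atoms are evaluated by the table at the types of
their arguments, and the other atoms by Lemma~\ref{lem:eval}. The table is
\emph{sound} if $\Phi$ is true at every complete type.
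\end{definition}

\subsection{Tables and models}

\begin{lemma}\label{lem:up}
If $\Fr$ has a sound table, every realization of $\Fr$ can be expanded to a
model of $\chi$.
\end{lemma}

\begin{proof}
Let $D$ be a realization. Form a possibly infinite diagram whose points are
the elements of the sets $L_\nu$ and whose tokens are all subsets of $D$. The
trace of $V$ is $V\cap K$, and incidence is membership. Label every nonempty
set $S$ of at most $m$ tokens, taking for $\lab_\nu(S)$ the label of
$|L_\nu\cap\bigcap S|$. Then (D1)--(D3) hold. Order the vertices arbitrarily,
and let $P$ hold of a tuple when the table says so for its type.

Every assignment is a complete tuple, and the identity is faithful on the
finite subdiagram that it generates. By Lemma~\ref{lem:eval}, the truth value
of $\Phi$ under the assignment is its value at the type, which is true.
\end{proof}

\begin{lemma}\label{lem:down}
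From $\chi$ and $\Fr$ one can compute a number $t(\Fr)$ with the following
property. Suppose that a model of $\chi$ agrees with $\Fr$, that
$|R_\nu\setminus K|\ge t(\Fr)$ for all $\nu\in\Lambda$, and that $R_\nu$ is
infinite for all $\nu\in J$. Then $\Fr$ has a sound table.
\end{lemma}

\begin{proof}
Let $B$ be a finite ordered diagram in which all types of tuples of length at
most $N$ occur; a disjoint union will do. Finite ordered structures have no
nontrivial automorphisms. So the tuples of a type $\sigma$ correspond
bijectively to the copies of the diagram generated by one such tuple. Apply
Theorem~\ref{thm:EHN} successively, once for each pair $(P,\sigma)$ whose
tuples contain a vertex. We obtain a finite ordered diagram $C$ with the
following property.
\begin{quote}
$(*)$ However truth values are given to the expressions $P(\bar a)$ over $C$,
there is a copy of $B$ in $C$ on which the value of $P(\bar a)$ depends only
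on $P$ and the type of $\bar a$.
\end{quote}
Since $(*)$ is decidable, such a $C$ can be found by search. Let $u$ be its
number of labelled sets, and put $t(\Fr)=|C|+(h+d)u$.

Let $\M$ be a model as in the statement. We construct a faithful map from $C$
into $\M$ by adding points that meet the requirements of the labels. Fix
$\nu\in\Lambda$, and go through the labelled sets $S$ with
$\lab_\nu(S)\ne\sm$, larger sets first. For each, add new points of region
$\nu$ incident with exactly the tokens of $S$. If $\lab_\nu(S)=\infty$, add
$\aleph_0$ of them. Otherwise add between $h$ and $h+d-1$ of them, so that
the total number of points of region $\nu$ common to $S$ gets the residue
$\lab_\nu(S)$.

A point added for $S$ is common to a labelled set $S'$ only if
$S'\subseteq S$. This has three consequences. By (D2), no new point is common
to a set whose label at $\nu$ is $\sm$. Again by (D2), a set whose label is a
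residue has only finitely many common points when its turn comes, so the
choice above is possible. Finally, the common points of a set do not change
after its turn.

By (D3), region $\nu$ ends up with at most $t(\Fr)$ points if $\nu\notin J$.
It has at most countably many if $\nu\in J$. So we can map its points, old
and new, injectively into $R_\nu\setminus K$. Send each token to the union of
its trace and the images of all points incident with it. The resulting map
$f$ on $C$ is faithful.

Give $P(\bar a)$ the truth value of $P(f(\bar a))$ in $\M$, and take a copy
$B'$ of $B$ as in $(*)$. The values on $B'$ define a table. Every complete
type is the type of some tuple $\bar a$ in $B'$. By Lemma~\ref{lem:eval} and
the definition of the table, the value of $\Phi$ at this type is its value in
$\M$ under $f(\bar a)$. That value is true, so the table is sound.
\end{proof}

\subsection{Cardinalities of models and the decision procedure}

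The \emph{spectrum} of $\psi$ over $X_1,\dots,X_k$ is the class of vectors
that list the cardinalities of the $2^k$ Venn regions of $X_1,\dots,X_k$ in a
model of $\psi$. A \emph{box} is a Cartesian product in which each factor is
a singleton $\{j\}$, a progression $j+e\NN$ (with $j,e\in\NN$), or the class
of all infinite cardinals.

\begin{theorem}\label{thm:spec}
The spectrum of an \LC-sentence over any finite list of parameters of sort 1
is a finite union of boxes, computable from the sentence. If all its counting
atoms are threshold atoms, the spectrum is also a computable finite union of
products of factors $\{j\}$ and $\{\lambda:\lambda\ge j\}$, where $j\in\NN$
and $\lambda$ ranges over all cardinals.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:reduce} it suffices to treat a reduced sentence
$\chi\wedge\Gamma$. We first compute the spectrum of $\chi$ over all
parameters of sort 1. Let there be $\rho$ regions and $c$ parameters of sort
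0. Put $t_0=1$ and
\[
t_{j+1}=t_j+c+\max\{t(\Fr): \Fr\text{ a frame with }|K|\le c+\rho t_j\}.
\]
The maximum is over finitely many frames, up to renaming the elements of $K$.

Let $\M$ be a model of $\chi$. One of the $\rho+1$ intervals $[t_j,t_{j+1})$,
$0\le j\le\rho$, contains no $|R_\nu|$. For this $j$, let $K$ consist of the
values of the parameters of sort 0 and of all $R_\nu$ with $|R_\nu|<t_j$. Let
$\Lambda$ be the set of the other regions, and $J$ the set of the infinite
ones. The domain of $\M$ is a realization of this frame, and by
Lemma~\ref{lem:down} the frame has a sound table.

In view of Lemma~\ref{lem:up}, the spectrum of $\chi$ therefore consists of
the size vectors of all realizations of those frames with
$|K|\le c+\rho t_\rho$ that have a sound table. These frames can be listed.
Each contributes a box, with a singleton for $\nu\notin\Lambda$, a factor
$j+\NN$ for $\nu\in\Lambda\setminus J$, and the infinite cardinals for
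$\nu\in J$.

Split each factor $j+\NN$ into singletons and progressions $j'+d\NN$ with
$j'\ge h$. On each resulting box $\Gamma$ has a constant truth value, and we
keep the boxes where it is true. Finally, the Venn regions of
$X_1,\dots,X_k$ are unions of disjoint groups of our regions, so we add up
the factors in each group. A sum of singletons and progressions of difference
$d$ is again of one of these forms. A sum in which the class of infinite
cardinals occurs is that class.

For the second assertion, we have $d=1$. Give the label $0\in\ZZ_1$ to all
cardinals $\ge h$, finite or not. Use only frames with $J=\emptyset$, and
allow sets $L_\nu$ of any cardinality in realizations. Since there are only
threshold atoms, Lemmas~\ref{lem:eval}--\ref{lem:down} keep their proofs. The
argument above then gives factors of the two stated forms.
\end{proof}

This already makes $\psi\wedge\kappa$ decidable, but the numbers $t(\Fr)$ are
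enormous. The decision procedure below never computes them. It relies on the
next lemma, for which we need two known bounds.
\begin{itemize}
\item Let $A$ be an integer matrix of rank $r$ in which the absolute values
in each row add up to at most $a$. Every minimal nonzero solution of $Ax=0$
in natural numbers has sum of entries at most $(1+a)^r$ \cite{Pot91}.
\item Every sequence of at least $d(1+g\ln d)$ elements of $\ZZ_d^g$ has a
nonempty subsequence with sum zero \cite[Theorem 1.1]{AGP94}.
\end{itemize}

\begin{lemma}\label{lem:shrink}
Let $\chi\wedge\Gamma$ be one of the sentences of
Proposition~\ref{prop:reduce}. Every model of $\chi\wedge\Gamma\wedge\kappa$
has a restriction which is again a model, has at most exponentially many
infinite regions, and has at most exponentially many elements outside them.
\end{lemma}

\begin{proof}
Let $I_1,\dots,I_g$ be the values of $X_1,\dots,X_k$ and of the intersections
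in $\Gamma$. Their number is exponential, and each is a union of regions. Let
$E$ consist of the values of the parameters of sort 0 and of
$\min(h,|I_a|)$ elements of each $I_a$. For each infinite $I_a$ choose a
region inside it of the same cardinality, and let $J$ be the set of chosen
regions. Let $F$ be the union of the finite $I_a$, minus $E$. We restrict the
model to
\[
D^*=E\cup F'\cup\bigcup_{\nu\in J}R_\nu
\]
for a suitable $F'\subseteq F$.

For any $F'$, the sentence $\chi$ stays true by Lemma~\ref{lem:restrict}.
Infinite sets $I_a$ keep their cardinality, and finite ones stay finite. So
the following keep their truth values: the threshold and finiteness atoms of
$\Gamma$, the congruences on infinite sets, and the inequalities of $\kappa$
in which an infinite set has a nonzero coefficient.

Take each remaining inequality of $\kappa$, or its negation if it is false in
the model. It is a linear inequality in the numbers of elements of $F'$ in
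the Venn regions of $X_1,\dots,X_k$. With slack variables we get a system
$Ax=b$ over $\NN$, with polynomially many rows, exponentially many columns,
and exponential entries. The choice $F'=F$ gives a solution $x$. Write
$(x,1)$ as a sum of minimal nonzero solutions for the matrix $(A\mid -b)$.
Exactly one summand has last entry 1. By the first bound above, $F$ can
therefore be partitioned into sets $F_0,F_1,\dots,F_w$ of exponential size,
such that the union of $F_0$ with any subfamily of $F_1,\dots,F_w$ satisfies
the inequalities.

Associate with each $F_j$, $j\ge1$, the vector
$(|F_j\cap I_a|\bmod d)_{a\le g}$. As long as at least $d(1+g\ln d)$ of these
sets remain, discard a nonempty subfamily whose vectors add up to zero. Let
$F'$ be the union of $F_0$ and the remaining sets. It has exponential size,
and it also preserves the congruences on the finite sets $I_a$.
\end{proof}

We are ready for the main theorem.

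\begin{theorem}\label{thm:main}
Let $\psi$ range over \LC-sentences and $\kappa$ over cardinality constraints
on parameters of sort 1.
\begin{enumerate}[(a)]
\item The satisfiability and finite satisfiability problems for
$\psi\wedge\kappa$ are \NEE-complete.
\item If $\psi\wedge\kappa$ has a finite model, it has one of at most
exponential size.
\item If $\psi$ is satisfiable and all its counting atoms are threshold
atoms, then $\psi$ has a model of at most exponential size.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from Proposition~\ref{prop:reduce} and
Lemma~\ref{lem:shrink}. For (c), restrict a model of a reduced sentence to
the set $E$ in the proof of Lemma~\ref{lem:shrink}.

\emph{Upper bound.} The procedure guesses:
\begin{enumerate}[1.]
\item a reduced sentence $\chi\wedge\Gamma$ from
Proposition~\ref{prop:reduce};
\item a frame $(K,J,J)$ with $K$ and $J$ of exponential size, where
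$J=\emptyset$ for finite satisfiability;
\item for each $\nu\in J$, a cardinal $|L_\nu|$ among
$\aleph_0,\dots,\aleph_{|J|}$;
\item a table over the frame.
\end{enumerate}
It accepts if the table is sound and the realization with these cardinalities
satisfies $\Gamma\wedge\kappa$. By \eqref{eq:size}, a type is described by
exponentially many bits. So there are at most doubly exponentially many
types, and the table can be written down and checked in doubly exponential
time.

If the procedure accepts, Lemma~\ref{lem:up} gives a model. Conversely, if
there is a model, take one as in Lemma~\ref{lem:shrink}. Let $J$ be its set
of infinite regions, and let $K$ consist of the elements outside them and the
values of the parameters of sort 0. By Lemma~\ref{lem:down}, the frame
$(K,J,J)$ has a sound table. The truth of $\Gamma\wedge\kappa$ depends on the
infinite cardinals $|L_\nu|$ only through their relative order. Hence some
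guess is accepted.

\emph{Lower bound.} There is a fixed tile system for which the following
problem is \NEE-hard: given tiles $w_0,\dots,w_{n-1}$, decide whether the
torus of side $2^{2^n}$ has a tiling with $w_i$ at position $(i,0)$ for each
$i$ (see \cite[Theorem 6.1.2]{BGG97} and its use in \cite{Kaz08}).

Take $n$ parameters of sort 1, and read the memberships of an individual in
them as an $n$-bit address. Require that distinct individuals have distinct
addresses, and that $|W|\ge2^n$ for a further parameter $W$. The domain is
then the set of all addresses, and its subsets are the binary numerals below
$2^{2^n}$. There are quantifier-free formulae of polynomial length for
``$z$ is the first address'', ``$z$ is the last address'', and ``$z'$ follows
$z$''.

Introduce relation symbols $C(Y,z)$ and $Q(Y,Z,z)$, and abbreviate
$z\in Z\leftrightarrow(z\in Y\leftrightarrow\neg C(Y,z))$ by $\beta(Y,Z,z)$.
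For all $Y,Z$, require $C(Y,z)$ and $Q(Y,Z,z)\leftrightarrow\beta(Y,Z,z)$
when $z$ is first. When $z'$ follows $z$, require
\[
C(Y,z')\leftrightarrow\big(C(Y,z)\wedge z\in Y\big),\qquad
Q(Y,Z,z')\leftrightarrow\big(Q(Y,Z,z)\wedge\beta(Y,Z,z')\big).
\]
Thus $C$ gives the carries in the addition of 1. If the parameter $x$ is
required to be the last address, then $Q(Y,Z,x)$ holds exactly when $Z=Y+1$
modulo $2^{2^n}$.

Take a binary relation symbol on sets for each tile. Universal formulae say
that every pair of sets has exactly one tile and that neighbouring tiles
match. The initial condition is stated with parameters $Y_0,\dots,Y_{n-1}$
such that $Y_0$ is empty and $Q(Y_i,Y_{i+1},x)$ holds for $i<n-1$. The
resulting sentence has polynomial length and only finite models. It is
satisfiable exactly when the tiling exists.
\end{proof}

With Proposition~\ref{prop:embed}, part (c) gives back the small model
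theorem of \cite{CN4}. We also obtain the following strengthening of its
decidability result.

\begin{corollary}
Satisfiability of \LR-formulae together with cardinality constraints on their
free variables of sort 1 is in \NEE. So is the problem whether an \LR-formula
has an infinite model. The spectrum of an \LR-formula over its free variables
of sort 1 is computable.
\end{corollary}

\section{Expressiveness of the language \LC}

\subsection{Some applications}

Let the parameter $W$ be defined as the complement of $X^1$. Then the
sentence
\[
(\forall Z)\big(Z\in X^2\leftrightarrow(\Fin(Z)\wedge\neg\,|Z\cap W|\ge1)\big)
\]
says that $X^2$ is the collection of finite subsets of $X^1$. Similarly,
\[
(\forall Z)(Z\in X^2\to\neg\Fin(Z))\ \wedge\
(\forall Z,Z')\big(Z\in X^2\wedge Z'\in X^2\wedge Z\ne Z'\to\Fin(Z\cap Z')\big)
\]
says that $X^2$ is an almost disjoint family. If we add $X^1\in X^2$, all
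models are infinite. With congruences one can say that the members of $X^2$
have odd size and pairwise even intersections. The powerset $X^3=\pow(X^2)$
is defined by
\[
(\forall Y^2)\big(Y^2\in X^3\leftrightarrow
(\forall Z^1)(Z^1\in Y^2\to Z^1\in X^2)\big).
\]
This violates Restriction II, but its negative half is a link (E1).

Theorem~\ref{thm:spec} also allows combinations with other logics, in the
manner of \cite{Fon09,WPK09}. One instance is the description logic
$\mathcal{SHOIQ}$, which contains the modal logics $\mathsf K$, $\mathsf{KB}$
and $\mathsf{S4}$ with arbitrary nesting of modalities.

\begin{corollary}
It is decidable whether an \LC-sentence whose counting atoms are threshold
atoms and a $\mathcal{SHOIQ}$ knowledge base have a common model, provided
that they share only parameters of sort 1, read as concept names.
\end{corollary}

\begin{proof}
Whether given values of the shared parameters extend to a model of the
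sentence depends only on the sizes of their Venn regions. By
Theorem~\ref{thm:spec}, it is a computable finite disjunction of conditions
that give each region exactly, or at least, a specified number of elements.
Each such condition can be added to the knowledge base by means of new,
pairwise distinct nominals. Satisfiability in $\mathcal{SHOIQ}$ is decidable
\cite{HS07}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:spec} fails if the bodies of links (E0) may contain binary
relation atoms. We could then say that $X$ and $Y$ are disjoint and infinite,
and that every $Z$ with $Z\cap X$ and $Z\cap Y$ infinite contains two pairs
from $X\times Y$, one in $P$ and one outside $P$. This holds for
$X=\{x_i:i\in\NN\}$ and $Y=\{y_j:j\in\NN\}$, with $P(x_i,y_j)$ iff $i<j$. It
cannot hold when $|X|>2^{\aleph_0}$. Indeed, infinitely many elements of $X$
then have the same $P$-successors in a fixed countably infinite subset of
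$Y$, so $P$ is constant on a product of two infinite sets. Thus the spectrum
is not a union of boxes.
\end{remark}

\subsection{Two undecidable extensions}

The finiteness predicate of \LC{} applies to sort 1 only, and the language
has four sorts. Neither limit can be raised.

\begin{theorem}\label{thm:undec}
Satisfiability is undecidable for each of the following extensions of \LC:
\begin{enumerate}[(a)]
\item conjunctions of a sentence with the statement that one parameter $A$ of
sort 2 is infinite;
\item sentences that may also contain atoms $\{T_1,T_2,T_3,T_4\}\in X^4$,
where the $T_i$ are terms of sort 2 and $X^4$ is a parameter ranging over
$\pow^4(D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from the non-halting of deterministic two-counter machines started
with empty counters \cite{Min67}. In each case we give a satisfiable sentence
$\beta$ and conditions $G(U,e)$ and $S(U,e,e')$ whose negations are formulae.
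In every model of $\beta$ they will have two properties.
\begin{enumerate}[(1)]
\item For each $U$, the relation $S(U,\cdot,\cdot)$ is a partial injective
function without cycles on $\{e:G(U,e)\}$. We denote it by $S_U$.
\item For each $n$ there are $U$ and $o$ such that $S_U^n(o)$ is defined.
\end{enumerate}
For each state $q$ we also give an atom $R_q(U,o,e_1,e_2)$. These atoms can
be interpreted arbitrarily on \emph{guarded} tuples, those for which
$G(U,o)$, $G(U,e_1)$ and $G(U,e_2)$ hold.

Add to $\beta$ the universal closures of the following rules, each under the
premise that the first tuple shown is guarded. For the initial state $q_0$
and the halting state $q_f$, take $R_{q_0}(U,o,o,o)$ and
$\neg R_{q_f}(U,o,e_1,e_2)$. If $q$ increments the first counter and passes
to $q'$, take
\[
R_q(U,o,e_1,e_2)\wedge S(U,e_1,e')\to R_{q'}(U,o,e',e_2).
\]
If $q$ passes to $q'$ when the first counter is zero, and otherwise
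decrements it and passes to $q''$, take
\begin{gather*}
R_q(U,o,o,e_2)\to R_{q'}(U,o,o,e_2),\\
R_q(U,o,e_1,e_2)\wedge e_1\ne o\wedge S(U,e',e_1)\to R_{q''}(U,o,e',e_2).
\end{gather*}
The second counter is treated symmetrically.

Suppose that the machine halts with its counters never above $n$. For $U$ and
$o$ as in (2), the rules force $R_q(U,o,S_U^i(o),S_U^j(o))$ for every
configuration $(q,i,j)$ of the run. This contradicts the rule for $q_f$.
Suppose instead that the machine does not halt. Take a model of $\beta$, and
let $R_q$ hold exactly of the guarded tuples $(U,o,S_U^i(o),S_U^j(o))$ with
$(q,i,j)$ reachable. By (1), all rules are satisfied. It remains to define
$\beta$, $G$, $S$ and $R_q$.

(a) Here $U$ has sort 1, the variables $o,e,e',e_1,e_2$ have sort 0, and the
$R_q$ are relation symbols. The sentence $\beta$ says that $A$ is infinite,
that a relation symbol $\prec$ is a strict linear order on sets, that any two
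members of $A$ meet, and that no three distinct members have a common
element. For a model, let $D$ be the set of two-element subsets of $\NN$, and
let $A$ consist of the sets $\{e\in D:i\in e\}$, $i\in\NN$. Let $G(U,e)$ be
$e\in U$. Let $S(U,e,e')$ say that $e,e'\in U$ and that there are
$a\prec b\prec c$ in $A$ with
\[
e\in a\cap b,\qquad e'\in b\cap c,\qquad |U\cap b|\le2 .
\]
Then $e$ determines $(a,b)$, and $e'$ determines $(b,c)$. Moreover $e\ne e'$,
so $U\cap b=\{e,e'\}$, and each of $e,e'$ determines the other. The smaller
of the two members of $A$ containing $e$ increases along $S_U$, so there are
no cycles. For (2), take $a_0\prec\dots\prec a_{n+1}$ in $A$, and let $U$
consist of one element from each $a_i\cap a_{i+1}$.

(b) Here $U$ has sort 2 and $o,e,e',e_1,e_2$ have sort 1. The sentence
$\beta$ says that some parameter of sort 1 is infinite, that $\prec$ is a
strict linear order on individuals, and that the parameters $x_1,x_2,x_3$ are
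distinct. Let $G(U,e)$ say that $e\in U$, that all members of $U$ have
exactly two elements, and that no three distinct members have a common
element. Its negation is a disjunction of a literal and two links (E1). Let
$S(U,e,e')$ say that $G(U,e)$ and $G(U,e')$ hold and that $e=\{a,b\}$ and
$e'=\{b,c\}$ for some $a\prec b\prec c$. Property (1) follows as before,
since $b$ lies in at most two members of $U$. For (2), let $U$ be the set of
edges of an increasing path. Finally, let $R_q(U,o,e_1,e_2)$ be
\[
\big\{U,\ \{o,\{x_1\}\},\ \{e_1,\{x_2\}\},\ \{e_2,\{x_3\}\}\big\}\in X_q^4 .
\]
For a guarded tuple, $U$ is the only member of this set that contains no
singleton, and the other three members are told apart by their singletons. So
distinct guarded tuples have distinct codes, as required.
\end{proof}

\section{Conclusions and future work}

The decidability of \LR{} does not depend on its finite model property. It
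extends to \LC, where intersections of quantified sets can be counted, and it
survives linear cardinality constraints on the parameters of sort 1. The
resulting problem is \NEE-complete, and the spectra of sentences are
computable.

Two questions remain open. The proof of Theorem~\ref{thm:undec}(a) uses
relations with both sets and individuals as arguments. We do not know whether
the smaller language \LR{} stays decidable when variables of sorts 2 and 3
may be declared infinite. Also, we compare cardinalities only between
parameters. Atoms $|Z|\ge|X|$ with $Z$ quantified would express the
colourability of Kneser graphs with variable parameters. Deciding that
extension, if it is possible, seems to need different methods.

\end{document}
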